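# Order-insensitive incremental learning with logarithmic memory is asymptotically no better than the method of moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental projection learning reproduces batch learning with a fixed memory when the model is a finite-dimensional linear space and the noise is uncorrelated. We ask how much of this survives in other models. We consider arbitrary deterministic learners whose result changes by only $o_P(m^{-1/2})$ under the worst reordering of $m$ independent examples. First, suppose that the memory has entropy at most $(k/2+o(1))\log m$. We prove that, in a regular parametric model, the asymptotic generalization error averaged over the target is at least that of a method of moments with $k$ features that do not depend on the target. Second, such a learner can attain the optimal batch error only in a curved exponential family. For regression with Gaussian noise, the model must then lie in a finite-dimensional function space. Finally, for a single neuron with a bounded activation such as tanh, $L$ Gaussian inputs and Gaussian noise, we determine the best error in the limit $L\to\infty$ when $3L^r\le k=o(L^{r+1})$. It exceeds the batch error for every integer $r\ge1$.

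## Nomenclature

| Symbol | Meaning |
|---|---|
| $z_i=(x_i,y_i)$ | training example |
| $S_m$, $\hat\theta_m$ | memory and learning result after $m$ examples |
| $\Delta_m$ | largest change of $\hat\theta_m$ under reordering |
| $H_R$ | entropy when the examples have distribution $R$ |
| $\mu$, $L$, $k$ | number of parameters, number of inputs, size of memory |
| $u_\theta$, $I_\theta$ | score and Fisher information matrix |
| $I_\theta(\mathcal C)$ | information carried by a feature space $\mathcal C$ |
| $J_G$ | asymptotic generalization error |
| $\langle\cdot,\cdot\rangle_R$, $\Vert\cdot\Vert_R$ | inner product and norm in $L^2(R)$ |

## 1 Introduction

An incremental learning method should generalize as well as batch learning, should not depend on the order of the training examples, and should need little memory. Sugiyama and Ogawa (2001a, 2001b) showed that incremental projection learning (IPL) has all three properties in a finite-dimensional function space with uncorrelated noise. For nonlinear models, any two are available under standard conditions. Retraining on all examples gives up the memory bound. Natural gradient learning (Amari, 1998) gives up independence of order. The method of moments generally gives up optimality. The question is whether a better method could have all three and, if not, how much must be lost.

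Earlier impossibility results assume exactness or a particular algorithm. The Pitman–Koopman–Darmois theorem concerns exactly sufficient statistics (see Barndorff-Nielsen & Pedersen, 1968). Jenkinson Alvarez (2026) proved that exact minimization of a smooth convex residual loss with a continuous memory of fixed dimension requires a polynomial loss. Lee and Toner (2026) proved that exact order invariance forces an exponential form on preconditioned gradient methods.

In the theory of data streams, algorithms for symmetric functions can be made mergeable (Feldman et al., 2010), and algorithms that tolerate deletions on worst-case streams can be made linear (Ganguly, 2008; Li et al., 2014). Chen et al. (2022) gave memory bounds for continual classification. These results do not determine the generalization error available to an arbitrary learner in a given statistical model.

We address this question in three steps. First, we show that approximate independence of order and logarithmic memory together reduce every deterministic learner, in first-order asymptotics, to a method of moments. Second, we derive a converse to the fixed-memory theorem for IPL. Finally, we calculate the resulting trade-off for a single neuron with Gaussian inputs. Its lower bound also holds when the number of examples is polynomial in the number of inputs.

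## 2 Formulation of the incremental learning problem

### 2.1 Learners, order and memory

Training examples $z_1,z_2,\dots$ are drawn independently from one distribution on a standard Borel space $Z$.

**Definition 1 (Incremental learner)** A learner consists of a fixed initial memory $S_0$ and measurable maps $\Phi_m$ and $X_m$, with
$$S_m=\Phi_m(S_{m-1},z_m),\qquad \hat\theta_m=X_m(S_m)\in\mathbb R^\mu. \tag{1}$$

The maps are deterministic and otherwise unrestricted.

**Definition 2 (Dependence on order)** Let $\Delta_m$ be the diameter of the set of results obtained from the $m!$ orders of $z_1,\dots,z_m$. The learner is *order-independent* if $\Delta_m=0$ always. It is *order-insensitive under $P$* if $\sqrt m\,\Delta_m\to0$ in probability when the examples have distribution $P$.

Every exact incremental form of a symmetric batch method is order-independent. Order-insensitivity also allows approximations, such as rounding, whose effect is smaller than the statistical error.

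**Definition 3 (Size of memory)** A learner has *size at most $k$* if each $S_m$ takes countably many values and, for every distribution $R$ on $Z$,
$$\limsup_{m\to\infty}\frac{H_R(S_m)}{\log\sqrt m}\le k. \tag{2}$$

A learner using $c\log_2m+O(1)$ bits has size at most $2c$. The sums of $k$ bounded integer-valued features have size at most $k$, since each sum has variance $O(m)$.

### 2.2 Models and generalization error

Let $\Theta\subset\mathbb R^\mu$ be open and connected. A model $\{P_\theta\}$ with densities $p_\theta$ is called *regular* if $p_\theta(z)$ is positive and continuously differentiable in $\theta$ for each $z$, and
$$I_\theta=E_\theta\,u_\theta u_\theta^\top,\qquad u_\theta=\nabla_\theta\log p_\theta,$$
is finite, continuous and positive definite. Within a model, order-insensitivity is required under every $P_\theta$.

Fix a continuous positive probability density $\pi$ on $\Theta$. We measure generalization by
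$$J_G=\lim_{b\to\infty}\liminf_{m\to\infty}\int E_\theta\min\{\ell_m,b\}\,\pi(\theta)\,d\theta,\qquad \ell_m=m(\hat\theta_m-\theta)^\top I_\theta(\hat\theta_m-\theta). \tag{3}$$
Lower bounds on $J_G$ also apply to the untruncated error.

The main example is *Gaussian regression*, $y=f_\theta(x)+n$, with a fixed input distribution and independent noise $n\sim N(0,\sigma^2)$. There $\sigma^2\ell_m/m$ is the leading term of the squared $L^2$ distance between $f_{\hat\theta_m}$ and $f_\theta$. Every learner has $J_G\ge\mu$ (see Appendix C). Batch maximum likelihood attains $\mu$ under the usual conditions.

## 3 Reduction to the method of moments

A *feature space of order at most $k$* is a vector space of measurable functions, modulo null sets, which contains the constants and has dimension at most $k+1$.

We begin with a statement that needs no parametric model. A learner has *influence function* $g_P$ under $P$ if $g_P$ is centered and square-integrable and, for some $\theta(P)$,
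$$\hat\theta_m=\theta(P)+\frac1m\sum_{i=1}^mg_P(z_i)+o_P(m^{-1/2}).$$

**Theorem 1 (Common features)** Let $\mathcal P$ be a family of mutually absolutely continuous distributions. Suppose that a learner of size at most $k$ is order-insensitive and has an influence function under every $P\in\mathcal P$. Then a single feature space of order at most $k$ contains the components of all the $g_P$.

The proof is in Appendix A. The essential point is that the space does not depend on $P$. A gradient method adapts what it records to its current estimate, and Theorem 1 says that an order-insensitive learner cannot. For example, no such learner of finite size follows the sample median to within $o_P(m^{-1/2})$ under all normal distributions, because step functions with different jump points are linearly independent.

We now drop the assumption that influence functions exist. For a feature space $\mathcal C$, let $\Pi_\theta$ be the orthogonal projection of $L^2(P_\theta)$ onto $\mathcal C\cap L^2(P_\theta)$, and put
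$$I_\theta(\mathcal C)=E_\theta(\Pi_\theta u_\theta)(\Pi_\theta u_\theta)^\top.$$

**Theorem 2 (Moment bound)** In a regular model, for every order-insensitive learner of size at most $k$, there is a feature space $\mathcal C$ of order at most $k$ such that
$$J_G\ge\int\operatorname{tr}\big(I_\theta\,I_\theta(\mathcal C)^{-1}\big)\,\pi(\theta)\,d\theta. \tag{4}$$
The trace is read as infinite where $I_\theta(\mathcal C)$ is singular.

The proof is in Appendix B. The right-hand side of eq.(4) is the error of the optimally weighted method of moments, by the following classical result.

**Proposition 1** (see Hansen, 1982) Let $\psi=(\psi_1,\dots,\psi_k)$ be bounded and linearly independent modulo constants, and let $\theta\mapsto E_\theta\psi$ be a $C^1$ embedding. For the two-step moment estimator based on $\sum_i\psi(z_i)$, the law of $\sqrt m(\hat\theta_m-\theta)$ tends to $N(0,I_\theta(\mathcal C)^{-1})$, where $\mathcal C=\operatorname{span}(1,\psi_1,\dots,\psi_k)$.

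If $\psi$ is integer-valued, this learner is order-independent, has size at most $k$, and gives equality in eq.(4).

## 4 Models that admit optimal generalization

Let $D\le\infty$ be the dimension, modulo constants, of the span of the components of all the scores $u_\theta$.

**Theorem 3** Suppose that a learner attains $J_G=\mu$ in a regular model.

(a) If it is order-insensitive and has size at most $k$, then $D\le k$.

(b) Let $Z$ be a connected open subset of a Euclidean space, let the $p_\theta$ be Lebesgue densities, and let the scores be $C^1$ in $z$. Suppose that the learner is order-independent and that $S_m\in\mathbb R^{k_m}$ is a $C^1$ function of the examples on a dense open subset of $Z^m$. Then, for every $m$,
$$k_m\ge\min\{m,D\}. \tag{5}$$

The proof is in Appendix C. If $D<\infty$, integrating the score shows that the functions $\log(p_\theta/p_{\theta_0})$ span a finite-dimensional space. The model is thus a curved exponential family. Unlike the Pitman–Koopman–Darmois theorem, this conclusion assumes only asymptotic optimality.

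In Gaussian regression, the coefficient of $y$ in $\log(p_\theta/p_{\theta_0})$ is $(f_\theta-f_{\theta_0})/\sigma^2$. Hence $D<\infty$ exactly when the $f_\theta$ lie in a finite-dimensional space. In that case, the memory in Theorem 3 of Sugiyama and Ogawa (2001b) determines the training error on the whole space up to a constant, and so reproduces batch least squares. In every other case covered by (b), at least $m$ real numbers must be stored after $m$ examples.

Counting real numbers would not support Theorem 2. One sum of a step function with rationally independent values encodes an entire histogram. This is why Definition 3 uses entropy.

## 5 Memory required for a single neuron

Consider
$$y=\varphi(\langle w,x\rangle)+n,\qquad x\sim N(0,\mathrm{Id}_L),\qquad n\sim N(0,\sigma^2), \tag{6}$$
where $w$ is uniform on the unit sphere, so that $\mu=L-1$. Stereographic coordinates make this a regular model. We fix $\sigma>0$ and a bounded $C^1$ function $\varphi$ with bounded derivative, such that $E\varphi'(\tau)\ne0$ for $\tau\sim N(0,1)$.

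Put $\tau=\langle w,x\rangle$. The score in a unit direction $v\perp w$ is
$$u_{w,v}=\langle v,x\rangle\,s(\tau,y),\qquad s(\tau,y)=\varphi'(\tau)\,(y-\varphi(\tau))/\sigma^2.$$
In $L^2$ of the law of $(\tau,y)$, let $s_r$ be the projection of $s$ onto the functions which, for almost every $y$, are polynomials in $\tau$ of degree less than $r$. The number
$$e_r=\|s_r\|^2/\|s\|^2$$
does not depend on $L$. Let $J^*(k)$ be the infimum of $J_G$ over order-insensitive learners of size at most $k$.

**Theorem 4** For every integer $r\ge1$ we have $0<e_r<1$. If $3L^r\le k_L=o(L^{r+1})$, then
$$\lim_{L\to\infty}J^*(k_L)/\mu=1/e_r. \tag{7}$$

The proof is in Appendix D. Thus no polynomial size brings the ratio to the batch error down to one.

Theorem 4 lets $m$ tend to infinity before $L$. The next theorem shows that the loss is already present with polynomially many examples. Here the result $\hat w_m$ is a unit vector, $\Delta_m$ is measured in $\mathbb R^L$, and $E$ includes the average over $w$.

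**Theorem 5** Fix an integer $r\ge1$. For each $L$, let a learner process $m=m_L$ examples with at most $B=B_L\ge1$ bits of memory. If
$$B=o(L^{r+1}),\qquad B^2+L=o(m),\qquad mE\Delta_m^2=o(L),$$
then
$$\liminf_{L\to\infty}\frac{m\|s\|^2}{\mu}\,E|\hat w_m-w|^2\ge\frac1{e_r}. \tag{8}$$

The proof is in Appendix E. Similar polynomial thresholds occur for random features (Ghorbani et al., 2021). Hermite expansions conditional on the output were used by Damian et al. (2024) to study the computational complexity of this type of model.

## 6 Conclusion

We showed that a deterministic, order-insensitive learner with logarithmic memory is asymptotically no better than a method of moments. In regular Gaussian regression, it can therefore be optimal only for models contained in a finite-dimensional function space, which is the setting of fixed-memory IPL. For a single neuron with many Gaussian inputs, we determined the loss between consecutive powers of the input dimension.

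## Appendices

## A Proof of Theorem 1

Fix a distribution $R$. For a scalar or vector function $g\in L^2(R)$, put
$$\delta_t(g)=\frac1t\,E_R\Big|\sum_{i\le t}g(z_i)-E_R\Big[\sum_{i\le t}g(z_i)\,\Big|\,S_t\Big]\Big|^2.$$
Then $\delta_t^{1/2}$ is a seminorm bounded by $\|\cdot\|_R$.

Let $G$ be a bounded vector function of $S_m$. Write $\bar G$ for its average, and $\Delta(G)$ for its diameter, over all orders of the examples. Its *linear part* under $P$ is
$$g(z)=\sqrt m\,\big(E_P[\bar G\mid z_1=z]-E_PG\big).$$
The orthogonal decomposition of Hoeffding (1948) gives, for centered $u\in L^2(P)$,
$$E_P\,gg^\top\preceq E_P\,GG^\top,\qquad E_P\,gu=E_P\Big[G\,m^{-1/2}\sum_{i\le m}u(z_i)\Big]. \tag{9}$$

**Lemma 1** If $P\ge\alpha R$ with $\alpha>0$, and $1\le t\le\alpha m/3$, then
$$\delta_t(g)\le\frac{4m}{t}E_P\Delta(G)^2+\frac{36\,t}{\alpha^2m}E_P|G|^2. \tag{10}$$

The two sides of eq.(10) refer to different distributions. This is what allows features belonging to different targets to be compared.

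Fix an infinite set of sample sizes. Call $g\in L^2(R)$ *retained* if, along this set, it is the weak limit of functions $g_m$ satisfying
$$\lim_{\lambda\downarrow0}\limsup_m\delta_{\lfloor\lambda m\rfloor}(g_m)=0.$$
The retained functions form a vector space containing the constants.

**Lemma 2** If the learner has size at most $k$, this space has order at most $k$.

All lemmas are proved in Appendix F.

**(Proof of Theorem 1)** It suffices to treat finitely many members of $\mathcal P$. Let $R$ be proportional to the minimum of their densities. Each of them is equivalent to $R$ and dominates a multiple of it.

Fix one such $P$ and a component $W_m$ of $\sqrt m(\hat\theta_m-\theta(P))$. Let $g$ be the corresponding component of $g_P$, and let $g_m$ be the linear part of $G=\sin W_m$. For centered $u\in L^2(P)$, eq.(9), the central limit theorem and Gaussian integration by parts give
$$\langle g_m,u\rangle_P\to e^{-\|g\|_P^2/2}\langle g,u\rangle_P.$$
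The expectations converge because the integrands in eq.(9) are bounded in $L^2$.

Thus $g_m$ tends weakly to a positive multiple of $g$ in $L^2(P)$, and hence in $L^2(R)$. Order-insensitivity gives $E_P\Delta(G)^2\to0$. So $g$ is retained by Lemma 1, and Lemma 2 completes the proof. ∎

## B Proof of Theorem 2

Let $K_1\subset K_2\subset\cdots$ be nonempty compact sets whose interiors cover $\Theta$, and put $q_b=\inf_{\theta\in K_b}p_\theta>0$. Fix $\theta_0$ and choose $c_b\ge1$ with $P_{\theta_0}(c_bq_b<q_1)\le2^{-b}$. By the Borel–Cantelli lemma, $\inf_bc_bq_b$ is positive almost everywhere. Normalize it to the density of a distribution $R$. Then $R$ is equivalent to every $P_\theta$, and $P_\theta\ge\alpha_bR$ on $K_b$ for some $\alpha_b>0$.

**Lemma 3** If $J_G<\infty$, there are $\mathbb R^\mu$-valued functions $g_\theta$ such that
$$E_\theta\,g_\theta u_\theta^\top=\mathrm{Id}\ \text{ for almost every }\theta,\qquad \int E_\theta\,g_\theta^\top I_\theta g_\theta\;\pi\,d\theta\le J_G. \tag{11}$$
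They have the following further properties for almost every $\theta$.

(a) If the learner is order-insensitive and has size at most $k$, their components lie in one feature space $\mathcal C$ of order at most $k$.

(b) If the learner is order-independent, then $\delta_t(g_\theta)=0$ for all $t$.

**(Proof of Theorem 2)** We may assume $J_G<\infty$. By Lemma 3(a), $E_\theta\,g_\theta(\Pi_\theta u_\theta)^\top=\mathrm{Id}$, so $I_\theta(\mathcal C)$ is invertible. The second moment matrix of $g_\theta-I_\theta(\mathcal C)^{-1}\Pi_\theta u_\theta$ is
$$E_\theta\,g_\theta g_\theta^\top-I_\theta(\mathcal C)^{-1}\succeq0.$$
Substitution into eq.(11) gives eq.(4). ∎

## C Proof of Theorem 3

By eq.(11),
$$\int E_\theta\,(g_\theta-I_\theta^{-1}u_\theta)^\top I_\theta\,(g_\theta-I_\theta^{-1}u_\theta)\,\pi\,d\theta\le J_G-\mu.$$
Hence $J_G\ge\mu$, and equality forces $u_\theta=I_\theta g_\theta$ for almost every $\theta$. The map $\theta\mapsto u_\theta$ is pointwise continuous and locally bounded in $L^2(R)$, so it is weakly continuous. Properties (a) and (b) of Lemma 3 therefore pass to $u_\theta$ for every $\theta$. This proves (a).

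For (b), put $d=\min\{m,D\}$. Choose score components $\psi=(\psi_1,\dots,\psi_d)$ that are independent modulo constants. Since $\delta_m(\psi)=0$, the sum $U=\sum_{i\le m}\psi(z_i)$ equals a function of $S_m$ almost everywhere.

Since $Z$ is connected, the vectors $\partial_j\psi(z)$ span $\mathbb R^d$ as $j$ and $z$ vary. As $d\le m$, the derivative of $U$ has rank $d$ on a nonempty open set. On a smaller open set, $S_m$ is $C^1$ of constant rank. By the rank theorem, there are local coordinates $(a,a')$, with $\dim a\le k_m$, in which $S_m$ depends only on $a$. Fubini's theorem and continuity show that $U$ also depends only on $a$. Thus $d\le k_m$. ∎

## D Proof of Theorem 4

Let $(w,v)$ and $(w',v')$ be independent uniformly distributed orthonormal pairs.

**Lemma 4** For every $\eta>0$ there are $\alpha,C>0$, independent of $L$, a distribution $R$ with $P_w\ge\alpha R$ for all $w$, and centered functions $F_{w,v}\in L^2(R)$ such that
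$$\langle\psi,u_{w,v}\rangle_{P_w}\le(\|s_r\|+\eta)\|\psi\|_{P_w}+\langle\psi,F_{w,v}\rangle_R\quad\text{for all }\psi\in L^2(P_w), \tag{12}$$
$$E\langle F_{w,v},F_{w',v'}\rangle_R^2\le CL^{-r-1}. \tag{13}$$
The law of $F_{w,v}$ under $R$ does not depend on $L$, $w$ or $v$.

**(Proof of Theorem 4)** Since $E[sy]=E\varphi'(\tau)\ne0$, we have $e_r>0$. Also $s=\partial_\tau\log p(y\mid\tau)$, and $\log p(y\mid\tau)$ is bounded in $\tau$. If $e_r=1$, it would be a bounded polynomial in $\tau$ for almost every $y$, giving $s=0$. Hence $e_r<1$.

*Lower bound.* Take $\mathcal C$ from Theorem 2. Let $\Pi$ be the projection in $L^2(R)$ onto the members of $\mathcal C$ that belong to $L^2(R)$. The left-hand side of eq.(13) is the squared Hilbert–Schmidt norm of $\Sigma=E\,F_{w,v}\otimes F_{w,v}$. Therefore
$$E\|\Pi F_{w,v}\|_R^2=\operatorname{tr}(\Pi\Sigma)\le\sqrt{C(k_L+1)L^{-r-1}}\to0.$$
Since $\|\psi\|_R\le\alpha^{-1/2}\|\psi\|_{P_w}$, eq.(12) gives, uniformly in $\mathcal C$,
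$$\big(E\|\Pi_wu_{w,v}\|_{P_w}^2\big)^{1/2}\le\|s_r\|+\eta+o(1).$$
In an orthonormal tangent basis, $I_w=\|s\|^2\mathrm{Id}$. Apply Jensen's inequality in eq.(4), first to the eigenvalues of $I_w(\mathcal C)$ and then to the average over $w$. This gives
$$J_G/\mu\ge\|s\|^2\big/E\|\Pi_wu_{w,v}\|_{P_w}^2.$$
Let $L\to\infty$ and then $\eta\to0$.

*Upper bound.* For $0<\eta<e_r$, truncation gives bounded functions $a_j$ with
$$\Big\|s-\sum_{j<r}a_j(y)\tau^j\Big\|^2<(1-e_r+\eta)\|s\|^2.$$
Take as features the coordinates of $yx$, together with $a_j(y)$ times each monomial of degree $j+1$ in $x$. For large $L$, there are at most $3L^r$ of them. The squared distance of each $u_{w,v}$ from their span satisfies the same strict bound. Their moment map embeds the sphere, because $E_w[yx]=E\varphi'(\tau)\,w$.

Approximate these features by simple functions with rational values, in $L^2$ of the finite measure with density $\sup_wp_w$. For fixed $L$, a close enough approximation preserves the strict bound uniformly in $(w,v)$. It also preserves the embedding, since the moment map and its derivative $E_w[\psi u_{w,v}]$ change uniformly little. Scale the features to integers and remove dependent ones. Then $I_w(\mathcal C)\succeq(e_r-\eta)I_w$, and Proposition 1 gives $J^*(k_L)\le\mu/(e_r-\eta)$. ∎

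## E Proof of Theorem 5

The next lemma is a variant of the bounds on quantized scores of Barnes et al. (2020).

**Lemma 5** Let $\xi(z)$ be a centered square-integrable vector in a separable Hilbert space, with covariance $\Gamma$. If $S_t$ takes at most $2^B$ values and $B\ge1$, then for every $M>0$,
$$E\Big|E\Big[t^{-1/2}\sum_{i\le t}\xi(z_i)\,\Big|\,S_t\Big]\Big|^2\le C_0\Big(\sqrt B\,\|\Gamma\|_{HS}+\frac{M^2B^2}{t}+E|\xi|^21_{|\xi|>M}\Big),$$
where $C_0$ is an absolute constant.

**(Proof of Theorem 5)** Put $V=mE|\hat w_m-w|^2/\mu$. We may pass to a subsequence realizing the lower limit, and assume that $V$ is bounded along it.

Let $P_w^\perp$ be the projection onto $w^\perp$. Let $g_w$ be the linear part of $\sqrt m\,P_w^\perp\hat w_m$ under $P_w$, and put $g_{w,v}=\langle v,g_w\rangle$. By eq.(9), $E\|g_{w,v}\|_{P_w}^2\le V$.

For fixed data, the spherical divergence of $P_w^\perp\hat w_m$ is $-\mu\langle w,\hat w_m\rangle$. Integration by parts against the likelihood, followed by eq.(9), gives
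$$E\langle g_{w,v},u_{w,v}\rangle_{P_w}=E\langle w,\hat w_m\rangle=1-\frac{\mu V}{2m}\to1. \tag{14}$$

Take $R$ and $F_{w,v}$ from Lemma 4. Put $t=\lfloor\lambda m\rfloor$, where $0<\lambda<\alpha/3$, and write $\Sigma_tg=t^{-1/2}\sum_{i\le t}g(z_i)$. Since $F_{w,v}$ is centered, $\langle g_{w,v},F_{w,v}\rangle_R$ is the covariance of $\Sigma_tg_{w,v}$ and $\Sigma_tF_{w,v}$. Conditioning on $S_t$ yields
$$\langle g_{w,v},F_{w,v}\rangle_R\le\delta_t(g_{w,v})^{1/2}\|F_{w,v}\|_R+\|g_{w,v}\|_R\,\big\|E_R[\Sigma_tF_{w,v}\mid S_t]\big\|_R.$$

For the first term, Lemma 1 gives
$$E\delta_t(g_{w,v})=E\delta_t(g_w)/\mu\le o(1)+36\lambda V/\alpha^2.$$
For the second, apply Lemma 5 to $\xi(z)=(F_{w,v}(z))_{w,v}$, viewed in $L^2$ of the law of $(w,v)$. By eq.(13), $\|\Gamma\|_{HS}^2\le CL^{-r-1}$. The variable $|\xi|^2$ is an average of variables with one fixed integrable law, so it is uniformly integrable in $L$. Letting $L\to\infty$ and then $M\to\infty$ shows that the average of the second term tends to zero.

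Eqs.(12) and (14) now give
$$1\le(\|s_r\|+\eta)\liminf\sqrt V+O_\eta(\sqrt\lambda).$$
Let $\lambda\to0$ and then $\eta\to0$. ∎

## F Proofs of lemmas

**(Proof of Lemma 1)** Sugiyama and Ogawa (2001b, Appendix A) used order independence to move an example within the sequence. Here we move a random subsample to the front.

Put $N=\lceil2t/\alpha\rceil\le3t/\alpha\le m$. Conditioning $\bar G$ on the first $N$ examples keeps the fraction $\binom Nj/\binom mj\le(N/m)^j$ of the variance of its Hoeffding component of degree $j$. Hence
$$E_P[\bar G\mid z_1,\dots,z_N]=E_PG+m^{-1/2}\sum_{i\le N}g(z_i)+\rho,\qquad E|\rho|^2\le(N/m)^2E_P|G|^2. \tag{15}$$

Write $P=\alpha R+(1-\alpha)P'$. Generate the first $N$ examples using independent coins $c=(c_1,\dots,c_N)$, each selecting $R$ with probability $\alpha$. With probability at least $1/2$, at least $t$ coins select $R$. On this event, let $Y$ consist of the first $t$ examples so selected. Given $c$, it has distribution $R^t$ and is independent of all the other examples.

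Let $G'$ be the value of $G$ when $Y$ is presented first. By eq.(1), $E[G'\mid Y,c]$ depends only on $c$ and on the memory $S_t(Y)$. Conditioning eq.(15) on $(Y,c)$ therefore shows that $m^{-1/2}\sum_{z\in Y}g(z)$ differs from a function of $(S_t(Y),c)$ by $E[\bar G-G'-\rho\mid Y,c]$. Since $|\bar G-G'|\le\Delta(G)$,
$$\frac12\cdot\frac tm\,\delta_t(g)\le2E_P\Delta(G)^2+2(N/m)^2E_P|G|^2.$$
This implies eq.(10). ∎

**(Proof of Lemma 2)** The summation of information over time scales follows the idea of Braverman et al. (2020) for the coin problem. We need its sharp constant for vectors, and for summands that converge only weakly.

Suppose that $d$ retained functions are independent modulo constants. Collect them into a vector $g$ with approximants $g_m$. Center these under $R$, and let $E|g_m|^2\le C$. Along a subsequence, we can choose $t=t_m\to\infty$ with $\delta:=\delta_t(g_m)\to0$.

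*Step 1.* Put $\zeta=g_m(z)-g_m(z')$ for independent $z,z'$. There is $c>0$ such that $E|\langle v,\zeta\rangle|\ge c$ for all unit vectors $v$ and all large $m$. Otherwise, by Jensen's inequality and compactness, some $\langle v,g_m\rangle$ would tend to zero in $L^1$ along a subsequence, contradicting the independence of the limits.

For $A_0=4C/c$, it follows that $E\langle v,\zeta\rangle^21_{|\zeta|\le A_0}\ge c^2/4$. Thus, for $|\omega|\le1/A_0$,
$$1-|Ee^{i\langle\omega,g_m\rangle}|^2=E(1-\cos\langle\omega,\zeta\rangle)\ge c^2|\omega|^2/12.$$
The inequality of Esseen (1966) bounds the probability that a random vector $U\in\mathbb R^d$ lies in a ball of radius $\rho$ by
$$C_d\,\rho^d\int_{|\omega|\le1/\rho}|Ee^{i\langle\omega,U\rangle}|\,d\omega.$$
Consequently, for $\rho\ge A_0$,
$$\sup_a\Pr\Big(\Big|\sum_{j\le N}g_m(z_j)-a\Big|\le\rho\Big)\le C_1(\rho/\sqrt N)^d. \tag{16}$$

*Step 2.* Let $\varepsilon(a,b)$ be the least mean squared error in predicting $\sum_{a<j\le b}g_m(z_j)$ from $(S_a,S_b)$. Partition $(0,t]$ into intervals. Given the memories at all their endpoints, the corresponding blocks of examples are independent, and the law of each depends only on its own two endpoints. Since these memories include $S_t$, the errors $\varepsilon$ of the intervals sum to at most $t\delta$.

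All intervals of length $l$ are covered by $l$ such partitions. If $l\le t/2$ and the integer $i$ is uniform in $(t/2,t]$, it follows that
$$E_i\,\varepsilon(i-l,i)\le2l\delta. \tag{17}$$

*Step 3.* Fix a large $A\ge A_0$ and then a large integer $K$. For $j\ge1$ with $K^j\le t/2$, let $U_j$ be the sum of $g_m$ over the block $(i-K^j,i-K^{j-1}]$. Let $\hat U_j$ be the best prediction of the sum over $(i-K^j,i]$ from $(S_{i-K^j},S_i)$. For large $m$, eq.(17) gives, on average over $i$,
$$E|U_j-\hat U_j|^2\le4K^j\delta+2CK^{j-1}\le3CK^{j-1}.$$
So the event $|U_j-\hat U_j|\le AK^{(j-1)/2}$ has average probability at least $1-3C/A^2$.

Condition on all examples preceding the block. If the block were independent of $S_i$, eq.(16) would bound the probability of this event by $q=C_1A^d(K-1)^{-d/2}$. By the data processing inequality, the conditional mutual information between the block and $S_i$ is on average at least
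$$(1-3C/A^2)\log(1/q)-\log2.$$
The blocks are disjoint, so the chain rule gives
$$E_i\,H_R(S_i)\ge\lfloor\log_K(t/2)\rfloor\big[(1-3C/A^2)\log(1/q)-\log2\big].$$
Divide by $\log\sqrt t$ and use eq.(2). Letting $t$, $K$ and $A$ tend to infinity, in this order, gives $k\ge d$. ∎

**(Proof of Lemma 3)** Choose sample sizes $m_j\to\infty$ for which the integral in eq.(3), with $b=j$, is at most $J_G+1/j$. All limits in $m$ are taken along them.

Let $\chi:\mathbb R^\mu\to[0,1]$ be smooth, compactly supported and equal to one near the closed unit ball. Put
$$\chi_b(W)=\chi(W/b)\,W,\qquad W=\sqrt m(\hat\theta_m-\theta).$$
For $\theta\in K_b$, let $g^b_{m,\theta}$ be the linear part of $\chi_b(W)$ under $P_\theta$. For other $\theta$, let it be zero.

Let $\mathcal K$ be the Hilbert space whose squared norm is the integral in eq.(11). On $K_b$, the quantity $\chi_b(W)^\top I_\theta\chi_b(W)$ is bounded and is at most $\ell_m$. Hence eq.(9) gives $\limsup_m\|g^b_m\|_{\mathcal K}^2\le J_G$. Along one subsequence, $g^b_m$ has a weak limit $g^b$ for every integer $b$. Let $g$ be a weak limit point of the $g^b$. Then $\|g\|_{\mathcal K}^2\le J_G$.

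Take $a\in C_c^\infty(\Theta)$, and take $b$ so large that $K_b$ contains its support. Integrate by parts in $\theta$, as in the van Trees inequality (Gill & Levit, 1995). With eq.(9), this gives
$$\int a\,E_\theta\,g^b_{m,\theta}u_\theta^\top\,d\theta=\int a\,E_\theta\nabla\chi_b(W)\,d\theta+O_{a,b}(m^{-1/2}).$$
The Jacobian $\nabla\chi_b$ is bounded uniformly in $b$ and equals $\mathrm{Id}$ for $|W|\le b$. By Markov's inequality,
$$\limsup_m\int|a|\,P_\theta(|W|>b)\,d\theta=O_a(J_G/b^2).$$
Letting $m$ and then $b$ tend to infinity proves eq.(11).

It remains to prove (a) and (b). The map $h\mapsto\int a\,h_\theta\,d\theta$ is bounded from $\mathcal K$ to $L^2(R)^\mu$, so it preserves weak limits. Moreover,
$$\delta_t\Big(\int a\,g^b_{m,\theta}\,d\theta\Big)^{1/2}\le\int|a|\,\delta_t(g^b_{m,\theta})^{1/2}\,d\theta,$$
and Lemma 1 applies inside the integral with $\alpha=\alpha_b$.

In case (a), the quantity $E_\theta\Delta(\chi_b(W))^2$ is bounded and tends to zero, since $\chi_b$ is bounded and Lipschitz. By dominated convergence, the components of $\int a\,g^b_\theta\,d\theta$ are retained. Let $\mathcal C$ be the space of retained functions. By Lemma 2, it has order at most $k$.

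In case (b), the first term of eq.(10) vanishes, and the second tends to zero for each fixed $t$. Since $\delta_t$ is weakly lower semicontinuous, the same components belong to $\mathcal C=\bigcap_t\{h:\delta_t(h)=0\}$.

In both cases $\mathcal C$ is a closed subspace of $L^2(R)$. It therefore contains the components of $\int a\,g_\theta\,d\theta$ for every $a$. Testing against a countable dense subset of $\mathcal C^\perp$ shows that it contains those of $g_\theta$ for almost every $\theta$. ∎

**(Proof of Lemma 4)** Put $\rho=s-s_r$, and choose $Y>0$ with $\|\rho1_{|y|>Y}\|\le\eta/2$. Under $R$, let $x$ be standard normal and let $y$ be independent of $x$ and uniform on $[-Y,Y]$. For $|y|\le Y$, the density ratio $dP_w/dR=2Yp(y\mid\tau)$ is bounded above, and is bounded below by some $\alpha>0$.

Put $h=2Yp(y\mid\tau)\rho(\tau,y)$. By the definition of $s_r$, its expansion in orthonormal Hermite polynomials has the form
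$$h=\sum_{j\ge r}h_j(y)\,\mathrm{He}_j(\tau).$$
Let $\tilde h$ be a finite partial sum with $\|h-\tilde h\|_R\le\eta\sqrt\alpha/2$, and put $F_{w,v}=\langle v,x\rangle\,\tilde h(\tau,y)$. The factor $\langle v,x\rangle$ is standard normal and independent of $(\tau,y)$ under both $P_w$ and $R$. Thus $F_{w,v}$ is centered and has a fixed law. Splitting $s$ into $s_r$, $\rho1_{|y|>Y}$ and $\rho1_{|y|\le Y}$ proves eq.(12).

By Wick's formula, $\langle F_{w,v},F_{w',v'}\rangle_R$ is the finite sum
$$\sum_{j\ge r}\|h_j\|_R^2\Big(\langle v,v'\rangle\langle w,w'\rangle^j+j\langle v,w'\rangle\langle w,v'\rangle\langle w,w'\rangle^{j-1}\Big).$$
Each term has at least $r+1$ factors that are inner products of independent uniform unit vectors. Each such factor has $L^q$ norm $O_q(L^{-1/2})$. Hölder's inequality gives eq.(13). ∎

**(Proof of Lemma 5)** For $\kappa>0$, let $\Pi$ be the spectral projection of $\Gamma$ for eigenvalues exceeding $\kappa$. Split $\xi$ into
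$$\xi1_{|\xi|>M},\qquad \Pi\xi1_{|\xi|\le M},\qquad(\mathrm{Id}-\Pi)\xi1_{|\xi|\le M},$$
and center each part. The first two contribute at most $E|\xi|^21_{|\xi|>M}$ and $\operatorname{tr}(\Pi\Gamma)\le\|\Gamma\|_{HS}^2/\kappa$, respectively.

In each unit direction, the centered third part is bounded by $2M$ and has variance at most $\kappa$. Apply Bernstein's bound on the moment generating function and Jensen's inequality. On an event of probability $p$, the conditional mean of its normalized sum then has norm at most
$$\sqrt{2\kappa\log(1/p)}+2M\log(1/p)/\sqrt t.$$
If $p$ is the probability of the realized value of $S_t$, then $\Pr(\log_2(1/p)>B+a)\le2^{-a}$. The third part therefore contributes $O(\kappa B+M^2B^2/t)$. Take $\kappa=\|\Gamma\|_{HS}/\sqrt B$; the case $\Gamma=0$ is trivial. ∎
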